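# General Convex Losses Steer Homogeneous Networks to Power-Mean Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the implicit bias of gradient methods on homogeneous neural networks, including deep ReLU networks, for general convex classification losses. Earlier results for networks need a loss of exponential type, and earlier results for general losses need a linear predictor. We show, with no regularity assumption on the tail of the loss, that if training converges to a direction that separates the data, then this direction is a KKT point for maximizing a *power mean* of the margins. The order of the mean is a decay exponent of the loss. For regularly varying tails of positive index and for rapidly varying tails, we reach this conclusion for all limit points without assuming convergence, and we show that the tail condition is necessary. We also give a condition for directional convergence whose exponent is sharp. Finally, we show that under polynomial tails, importance weights can be recovered exactly from a deep ReLU network trained on linearly independent inputs.

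## 1 Introduction

A network that classifies its training set correctly keeps changing under further training. Its parameters grow without bound, and their direction determines the final classifier. For homogeneous networks and the exponential or logistic loss, this direction converges to a Karush–Kuhn–Tucker (KKT) point of the maximum-margin problem [13, 16, 18]. Much of the theory of trained ReLU networks starts from these KKT conditions.

This paper asks what replaces them under other losses. The question matters in practice: the maximum-margin problem ignores importance weights [5, 25], and polynomially-tailed losses were proposed to restore their effect in deep networks [24]. For linear predictors the question has been studied in depth. There, gradient descent and the regularization path have the same limiting direction whenever either has one [12], and the limit often solves an explicit convex program [14, 15, 24]. These arguments rely on convexity of the risk in the parameters. Extending the theory to homogeneous networks was left open in [14].

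**Our contributions:** We show that a single one-parameter family of margin problems accounts for all convex losses.

**In Section 2** we prove (Theorem 1) that any separating limit direction of gradient flow or gradient descent is a KKT point of a power-mean margin. This holds simultaneously for every decay exponent of the loss, however irregular the tail.

**In Section 3** we drop the assumption of convergence for losses with a positive, possibly infinite, tail index (Theorem 2). We then prove directional convergence under a logarithmic rate condition (Theorem 3), and describe how importance weights enter the trained network (Corollary 1).

**In Section 4** we show that the tail condition of Theorem 2 is necessary. In particular, a convex loss always leads to maximum-margin KKT points if and only if its derivative is rapidly varying. We also show that the exponent in Theorem 3 cannot be lowered.

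### 1.1 Related work

Three lines of work bear on our results.

**Homogeneous networks:** The maximum-margin bias was found for linear predictors [22] and extended to networks in [16, 18]. Lyu and Li [16] allow losses for which $z|\ell'(z)|/\ell(z)$ increases to infinity, under further regularity conditions. The monotonicity gives them an increasing smoothed margin, and the divergence excludes polynomial tails. Ji and Telgarsky [13] prove directional convergence for the exponential and logistic losses. Later work changes the architecture [6] or the optimizer [10] and keeps losses of exponential type. Schechtman and Schreuder [21] treat normalized subgradient iterates as a perturbed flow on the sphere, given that the normalized margin stays positive. We use the same viewpoint in Section 3.

**General losses for linear predictors:** Rapid decay suffices for margin maximization along the regularization path [20]; see [19] for gradient descent. Ji et al. [12] show that polynomial tails yield a limit direction and that irregular tails may not. Wang et al. [24] identify the limit for weighted polynomial losses. Lai and Muthukumar [15] describe the limit through a limiting ratio of loss derivatives, and analyze its stationarity equation when the Gram matrix is close to a multiple of the identity. Corollary 1 carries that perturbation analysis, and their formula for the effect of importance weights, to deep networks.

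**Tools:** The decay exponents below correspond to the Matuszewska indices [3], and Step 4 in the proof of Theorem 1 is related to the theory of Pólya peaks [8]. The proof of Theorem 2 adapts the Lyapunov argument of [2, 7]. The proof of Theorem 3 combines a Łojasiewicz inequality, in the style of [4], with the modified energy of [11].

**Comparison to related work:** Table 1 places our results.

| | Linear predictors | Homogeneous networks |
|---|---|---|
| Losses of exponential type | [19, 22] | [13, 16, 18, 21] |
| Polynomial tails | [12, 14, 15, 24] | Theorems 2 and 3 |
| Arbitrary convex tails | [12] | Theorem 1 |

*Table 1: Characterizations of the implicit bias.*

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm and $\partial$ for the Clarke subdifferential. For a probability vector $p$, the statement $p_i\propto a_i$ means $p_i=a_i/\sum_j a_j$. The letters $C$ and $\kappa$ denote positive constants that may change between lines.

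## 2 Limit Directions for Arbitrary Convex Losses

**Problem setup.** A network $f(\theta;x)$ is trained on examples $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$ and importance weights $c_i>0$ that sum to one. The margins are $q_i(\theta)=y_if(\theta;x_i)$, and the risk is $\mathcal R(\theta)=\sum_i c_i\ell(q_i(\theta))$.

**Assumption 1** ([12]). The loss $\ell$ is convex, differentiable and strictly decreasing to $0$.

**Assumption 2.** Each $q_i$ is locally Lipschitz and semialgebraic. For some $L>0$, we have $q_i(r\theta)=r^Lq_i(\theta)$ for all $r>0$.

Assumption 2 covers bias-free feedforward networks built from linear, convolutional, pooling, ReLU and leaky ReLU layers. Define
$$\mathcal G(\theta)=\sum_i c_i|\ell'(q_i(\theta))|\,\partial q_i(\theta),$$
which contains $-\partial\mathcal R(\theta)$. *Gradient flow* means $\dot\theta\in\mathcal G(\theta)$ for almost every $t\ge0$. *Gradient descent* means $\theta_{k+1}\in\theta_k+\eta_k\mathcal G(\theta_k)$, with $0<\eta_k\le\bar\eta$ and $\sum_k\eta_k=\infty$. For the flow we set $\bar\eta=0$. Some of our results, like those of [13, 16], start once the data are fitted.

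**Assumption 3.** $\mathcal R(\theta_0)<c_{\min}\ell(0)$, where $c_{\min}=\min_ic_i$.

**Power-mean margins.** Write $w=\theta/\|\theta\|$ and $\gamma=\min_iq_i$, and let $\mathcal W=\{w:\|w\|=1,\ \gamma(w)>0\}$. Where $\gamma>0$, define
$$M_m=\Big(\sum_i c_iq_i^{-m}\Big)^{-1/m}\quad(0<m<\infty),\qquad M_0=\prod_iq_i^{c_i},\qquad M_\infty=\gamma.$$
For finite $m$, let $P_m(w)$ consist of the single probability vector $p_i\propto c_iq_i(w)^{-m}$. Let $P_\infty(w)$ consist of all probability vectors supported on $\arg\min_iq_i(w)$. We call $w\in\mathcal W$ an **$m$-KKT direction** if
$$Lw=\sum_i\frac{p_i}{q_i(w)}\,g_i\qquad\text{for some }p\in P_m(w)\text{ and }g_i\in\partial q_i(w).\tag{1}$$
Up to scaling, these are the KKT conditions of
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad M_m(\theta)\ge1,$$
with subgradients taken example by example, as in [16]. The case $m=\infty$ is the maximum-margin problem.

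**Decay exponents.** Put $\sigma(z)=z|\ell'(z)|$ for $z>0$, and $S(s)=\sigma(e^s)$. Convexity gives $\sigma\le\ell(0)$, $\sigma(z)\le2\ell(z/2)\to0$, and
$$S(s+h)\le e^hS(s)\qquad(h\ge0).\tag{2}$$
Let $\mathcal I(\ell)$ be the set of $m\in[0,\infty]$ of the form
$$m=\lim_{k\to\infty}\frac{\log S(A_k)-\log S(B_k)}{B_k-A_k},\qquad A_k\to\infty,\quad B_k-A_k\to\infty.\tag{3}$$
This set is nonempty. Indeed, take $A_k=k$ and $B_k\ge2k$ with $S(B_k)\le S(A_k)$, and pass to a subsequence.

**The dynamics in logarithmic time.** For $w\in\mathcal W$, define
$$u_i=\log q_i,\qquad V_i(w)=\frac{\partial q_i(w)}{q_i(w)}-Lw,\qquad V_p=\sum_ip_iV_i,\qquad\mathcal V_m(w)=\bigcup_{p\in P_m(w)}V_p(w).$$
These sets are compact and convex, and they are orthogonal to $w$ by Euler's identity. Condition (1) says that $0\in\mathcal V_m(w)$. By homogeneity,
$$\mathcal G(\theta)=\frac{\nu}{\|\theta\|}\big(Lw+V_p(w)\big),\qquad\nu=\sum_ic_i\sigma(q_i(\theta)),\qquad p_i=\frac{c_i\sigma(q_i(\theta))}{\nu}.\tag{4}$$
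We use $\tau=L\log\|\theta\|$ as time.

**Lemma 1.** *Let $\mathcal K\subset\mathcal W$ be compact, and consider a stretch of either algorithm on which $w\in\mathcal K$. Then $\tau$ strictly increases, and it tends to infinity if the stretch never ends.*

*Moreover, there is a constant $C$, independent of the trajectory, such that the following holds once $\bar\eta/\|\theta\|^2\le1/C$. The direction $w(\tau)$, interpolated linearly for gradient descent, is $C$-Lipschitz, and almost everywhere*
$$L^2w'(\tau)\in V_{p(\tau)}(\tilde w)+e,\qquad p_i(\tau)\propto c_iS\big(\tilde\tau+u_i(\tilde w)\big),\tag{5}$$
*where $\tilde w\in\mathcal K$ and $\|\tilde w-w(\tau)\|+|\tilde\tau-\tau|+\|e\|\le C\bar\eta\exp(-2\tau/L)$.*

The proof is in Appendix A.1.

### 2.1 Main results

#### 2.1.1 Warm-up: Exact power tails

**Proposition 1.** *Let $0<m<\infty$ and $\ell(z)=z^{-m}$ for $z\ge1$. Then every $m$-KKT direction is the limit direction of a gradient flow trajectory.*

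To see this, move far out on the ray through such a direction $w$. There the vector $p$ in (4) belongs to $P_m(w)$, so $\mathcal G(\theta)$ contains $L\nu w/\|\theta\|$. The ray, traversed at this velocity, is a trajectory.

#### 2.1.2 Main result: Only power means arise

For an irregular tail, the weights $p(\tau)$ need not converge even when the direction does. One might therefore expect limits outside the power-mean family. There are none.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that gradient flow, or gradient descent with any $\bar\eta<\infty$, converges in direction to $\bar w\in\mathcal W$. Then $\bar w$ is an $m$-KKT direction for every $m\in\mathcal I(\ell)$.*

The proof does not use the semialgebraic part of Assumption 2. For a linear predictor each margin problem is convex and has one KKT direction. So on a fixed dataset, the separating limits produced by all convex losses lie in a one-parameter family.

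For gradient flow, the hypothesis $\bar w\in\mathcal W$ is automatic unless $0$ is a decay exponent.

**Proposition 2.** *Let Assumptions 1–3 hold, and suppose $0\notin\mathcal I(\ell)$. There is $\gamma_1>0$ such that every gradient flow trajectory from $\theta_0$ satisfies $\gamma(w(t))\ge\gamma_1$ at all times.*

The two proofs are in Appendices A.2 and A.3.

**Proof sketch for Theorem 1:** Suppose that $\bar w$ is not an $m$-KKT direction. **Step 1** separates $0$ from $\mathcal V_m(\bar w)$. Since the direction stops moving, this gives a linear inequality for time integrals of $p(\tau)$. **Step 2** converts it into an inequality between shifts of $S$, in which the network no longer appears. **Step 3** integrates against $e^{ms}$ and bounds the integral of $e^{ms}S(s)$ over any late interval by its values at the endpoints. **Step 4** shows that such a function grows or decays at a uniform exponential rate, so $m\notin\mathcal I(\ell)$. The case $m=\infty$ follows from Step 1 by a separate argument.

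## 3 Convergence for Losses with a Tail Index

We say that $\ell$ has **tail index** $m\in(0,\infty]$ if
$$\lim_{z\to\infty}\frac{\sigma(rz)}{\sigma(z)}=r^{-m}\qquad\text{for every }r>1,\tag{6}$$
where $r^{-\infty}=0$. For $m<\infty$ this is regular variation of $|\ell'|$, and for $m=\infty$ it is rapid variation.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\ell$ have tail index $m\in(0,\infty]$. There is $\eta_0>0$ such that the following holds for gradient flow, and for gradient descent with $\bar\eta\le\eta_0$. The risk tends to zero, $M_m(w)$ converges to a positive limit, and every limit point of $w$ is an $m$-KKT direction.*

Theorem 2 assumes neither smoothness of the network nor monotonicity of $z\ell'(z)/\ell(z)$. A slow rate in (6) is enough to make the limit point unique.

**Theorem 3.** *In the setting of Theorem 2, let $m<\infty$. Suppose that for some $\beta>1$,*
$$\sup_{1\le r\le2}\Big|\frac{\sigma(rz)}{\sigma(z)}-r^{-m}\Big|=O\big((\log z)^{-\beta}\big).\tag{7}$$
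*Then under gradient flow the curve $w(t)$ has finite length, and it converges to an $m$-KKT direction.*

These theorems are proved in Appendices B.1 and B.2.

**Losses covered:** The exponential, logistic and probit losses have tail index $\infty$, as does a loss with tail $\exp(-\log^2z)$. A loss with tail $(1+z)^{-m}$ has tail index $m$ and satisfies (7) for every $\beta$. A loss with $|\ell'(z)|=z^{-m-1}e^{\sin\log z}$ for large $z$ has no tail index, but Theorem 1 applies to it with $\mathcal I(\ell)=\{m\}$.

### 3.1 Importance weights in deep networks

Consider a network $f(\theta;x)=\Psi(Wx;\theta')$ with $\theta=(W,\theta')$, where $\Psi$ is positively homogeneous of degree one in its first argument. Bias-free fully connected ReLU networks of any depth have this form. The $W$-block of any $g_i\in\partial q_i$ then equals $\delta_ix_i^\top$, where $\delta_i$ is the signal backpropagated to the first layer.

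Let $X$ have rows $x_i^\top$, and suppose $XX^\top\succ0$. Let $x_1^*,\dots,x_n^*$ be the columns of $X^\top(XX^\top)^{-1}$.

**Corollary 1.** *For such a network, let $\bar w=(W,\theta')$ be a limit direction as in Theorem 1, and let $m\in\mathcal I(\ell)$ be finite. Take $p$ and the $\delta_i$ from (1), and write $q_i=q_i(\bar w)$.*

1. *We have $c_i\propto q_i^m\langle Wx_i^*,Wx_i\rangle$. Hence distinct weight vectors never give the same limit.*
2. *If $\mathcal I(\ell)$ contains two finite values, then $q_1=\dots=q_n$.*
3. *If $\|XX^\top/\alpha-I\|\le\epsilon<1$ for some $\alpha>0$, then for some $\mu>0$,*
$$\sum_ip_i\log^2\frac{q_i}{\mu\,(c_i\|\delta_i\|^2)^{1/(m+2)}}\le\frac{\epsilon^2}{(1-\epsilon)(m+2)^2}.$$

The proof is in Appendix B.3. Part 1 contrasts with the case $m=\infty$, where condition (1) does not involve the weights. For a linear predictor and $\epsilon=0$, Part 3 is the law $q_i\propto c_i^{1/(m+2)}$ of [15]. For isotropic Gaussian inputs in dimension $d\gg n$, one can take $\epsilon=O(\sqrt{n/d})$ with high probability.

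## 4 Converse Results

The tail condition of Theorem 2 is already forced by linear problems with two examples.

**Proposition 3.** *Let $\ell$ satisfy Assumption 1, and let $m\in(0,\infty]$. Suppose that the conclusion of Theorem 2 holds for gradient flow on every problem satisfying Assumptions 2 and 3. Then $\ell$ has tail index $m$.*

Thus, among losses satisfying Assumption 1, gradient flow always leads to maximum-margin KKT points exactly when $\ell'(rz)/\ell'(z)\to0$ for every $r>1$.

### 4.1 Sharpness of the rate condition

For linear predictors the KKT direction is unique, so Theorem 2 alone gives directional convergence. For nonlinear models this fails.

**Proposition 4.** *There are a loss with tail index $1$ that satisfies (7) with $\beta=1$, and a model satisfying Assumption 2, such that gradient flow fails to converge in direction from almost every initialization.*

Both propositions are proved in Appendix C.

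## 5 Discussion

A convex loss enters the limiting stationarity conditions of a homogeneous network through its decay exponents, and importance weights appear in these conditions when the exponent is finite.

Several questions remain. When $0\in\mathcal I(\ell)$, we have not excluded convergence to a direction of zero margin. The threshold $\eta_0$ in Theorem 2 is not explicit, and Theorem 3 covers only the flow. The model in Proposition 4 is a rational function, and we do not know whether a ReLU network can behave in the same way. Finally, KKT points need not be local optima [23], and it would be useful to know whether a finite $m$ improves the quality of the points reached.

# Appendix

We use three standard facts.

**(F1)** The map $\partial q_i$ is locally bounded and upper semicontinuous, with compact convex values. It satisfies $\partial q_i(r\theta)=r^{L-1}\partial q_i(\theta)$, and $\langle g,\theta\rangle=Lq_i(\theta)$ for all $g\in\partial q_i(\theta)$ [16].

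**(F2)** Along an absolutely continuous curve $z$, at almost every time, $(q_i\circ z)'=\langle g,z'\rangle$ for all $g\in\partial q_i(z)$ [7, Theorem 5.8]. For a curve in $\mathcal W$, this gives $(u_i\circ z)'=\langle v,z'\rangle$ for all $v\in V_i(z)$.

**(F3)** The real field with all power functions is a polynomially bounded o-minimal structure [17]. The graphs of $\partial q_i$ and $\mathcal V_m$ are definable in it. The following properties hold [9].

- Curve selection and definable choice are available.
- A definable set has finitely many connected components, each connected by definable paths.
- A definable function of one variable is piecewise $C^1$ and monotone. In particular, bounded definable curves have finite length.
- As $r\downarrow0$, such a function either vanishes identically or is asymptotic to a nonzero multiple of a power of $r$.

## A Proofs for arbitrary losses

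### A.1 Proof of Lemma 1

By (4), $\|\theta\|^2$ grows at rate $2L\nu$ under the flow, and by at least $2L\eta_k\nu$ in a descent step. While $w\in\mathcal K$ and $\|\theta\|$ stays in a compact subset of $(0,\infty)$, the quantity $\nu$ is bounded away from zero. This proves the claims about $\tau$.

For the flow, (4) gives $\dot\tau=L^2\nu/\|\theta\|^2$ and $\dot w=\nu v/\|\theta\|^2$ with $v\in V_p(w)$. Dividing the two yields (5) with no error.

For descent, put $\zeta=\eta_k\nu/\|\theta_k\|^2\le\bar\eta\ell(0)/\|\theta_k\|^2$. Then $\theta_{k+1}=\|\theta_k\|\big((1+L\zeta)w_k+\zeta v\big)$ with $v\in V_p(w_k)$. The sets $V_i$ are bounded on $\mathcal K$, so
$$\tau_{k+1}-\tau_k=L^2\zeta+O(\zeta^2),\qquad w_{k+1}-w_k=\zeta v+O(\zeta^2).$$
Thus (5) holds on $[\tau_k,\tau_{k+1}]$ with $\tilde w=w_k$, $\tilde\tau=\tau_k$ and errors $O(\zeta)$. The Lipschitz bound follows from (5). ∎

### A.2 Proof of Theorem 1

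Lemma 1 applies from some time on. With $\bar u_i=u_i(\bar w)$, it gives
$$p_i(\tau)\propto c_iS\big(\tau+\bar u_i+\varepsilon_i(\tau)\big),\qquad\varepsilon_i(\tau)\to0.$$
Suppose that $\bar w$ is not an $m$-KKT direction. We show that $m\notin\mathcal I(\ell)$.

**Step 1.** Since $0\notin\mathcal V_m(\bar w)$, there is $\xi$ with $\langle\xi,v\rangle\ge2$ for all $v\in\mathcal V_m(\bar w)$. Put $b_i=\min_{v\in V_i(\bar w)}\langle\xi,v\rangle-1$. Then
$$\sum_ip_ib_i\ge1\qquad\text{for all }p\in P_m(\bar w).\tag{8}$$
By (5) and upper semicontinuity, $L^2\langle\xi,w'(\tau)\rangle\ge\sum_ip_i(\tau)b_i$ for almost every large $\tau$. Because $w(\tau)$ converges,
$$\limsup_{a\to\infty}\ \sup_{a'\ge a}\int_a^{a'}\sum_ip_i(\tau)b_i\,d\tau\le0.\tag{9}$$
In Steps 2–4 we assume $m<\infty$.

**Step 2.** Let $D(s)=\sum_ic_ib_iS(s+\bar u_i)$, let $D_+$ be its positive part, and put $R=1+\max_i|\bar u_i|$. We claim that
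$$\int_a^{a+1}D_+(s)\,ds=o\big(S(a-R)\big)\qquad(a\to\infty).\tag{10}$$

Take any $a_k\to\infty$, and set $S_k(s)=S(a_k+s)/S(a_k-R)$ on $[-R,R+1]$. By (2), the functions $e^{-s}S_k(s)$ are nonincreasing and bounded by $e^R$. By Helly's selection theorem, $S_k\to S_\infty$ pointwise along a subsequence. By monotonicity, $S_k(s_k)\to S_\infty(s)$ whenever $s_k\to s$ and $s$ is an interior continuity point of $S_\infty$.

On $[0,1]$, define
$$Z(s)=\sum_ic_iS_\infty(s+\bar u_i),\qquad D_\infty(s)=\sum_ic_ib_iS_\infty(s+\bar u_i).$$
The set $J=\{Z>0\}$ is an interval, possibly empty, because $e^{-s}Z(s)$ is nonincreasing. For almost every $s\in J$,
$$\sum_ip_i(a_k+s)b_i\to D_\infty(s)/Z(s).$$
By (9) and dominated convergence, $D_\infty/Z$ has a nonpositive integral over every subinterval of $J$. Hence $D_\infty\le0$ almost everywhere on $J$, and $D_\infty=0$ off $J$. Dominated convergence now gives (10) along the subsequence. Since the sequence $a_k$ was arbitrary, (10) holds.

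**Step 3.** Let $H(s)=e^{ms}S(s)$. By (2), $H(s+h)\le e^{(m+1)h}H(s)$ for $h\ge0$. Therefore
$$\int_s^{s+2R}H\le CH(s),\qquad H(s)\le C\int_{s-1}^sH.\tag{11}$$
By (8), the number $\kappa_0=\sum_ic_ib_ie^{-m\bar u_i}$ is positive. For $A\le B$, consider
$$I=\int_{A+R+1}^{B+R+1}e^{ms}D(s)\,ds=\sum_ic_ib_ie^{-m\bar u_i}\int_{A+h_i}^{B+h_i}H,$$
where $h_i=R+1+\bar u_i\in[0,2R]$. The first bound in (11) gives
$$I\ge\kappa_0\int_A^BH-C\big(H(A)+H(B)\big).$$
On the other hand, (10) and the second bound in (11) give, for all large $a$,
$$\int_a^{a+1}e^{ms}D_+(s)\,ds\le\frac{\kappa_0}2\int_{a-R-1}^{a-R}H.$$
Summing over $a=A+R+1+j$, for integers $0\le j<B-A$, yields $I\le\frac{\kappa_0}2\int_A^{B+1}H$ when $A$ is large. We combine the two bounds on $I$ and use $\int_B^{B+1}H\le CH(B)$. This gives $\kappa>0$ and $s_0$ such that
$$\kappa\int_A^BH\le H(A)+H(B)\qquad(s_0\le A\le B).\tag{12}$$

**Step 4.** Suppose first that $T(A)=\int_A^\infty H$ is finite. In (12), let $B\to\infty$ along a sequence with $H(B)\to0$. This gives $\kappa T\le H=-T'$. So for $B\ge A+1$,
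$$H(B)\le CT(B-1)\le Ce^{-\kappa(B-A)}T(A)\le Ce^{-\kappa(B-A)}H(A).$$
Every limit in (3) is then at least $m+\kappa$.

Otherwise $T(B)=\int_{s_0}^BH$ tends to infinity, and (12) gives $\kappa T\le2H=2T'$ for large arguments. So for large $A\le B$,
$$H(B)\ge\tfrac\kappa2T(B)\ge\tfrac\kappa2e^{\kappa(B-A)/2}T(A)\ge C^{-1}e^{\kappa(B-A)/2}H(A).$$
Every limit in (3) is then at most $m-\kappa/2$. In both cases $m\notin\mathcal I(\ell)$.

**The case $m=\infty$.** Let $\bar u=\min_i\bar u_i$ and $N=\{i:\bar u_i=\bar u\}$. By (8), $b_i\ge1$ on $N$. So (9) shows that some index lies outside $N$. Put $4h=\min_{j\notin N}\bar u_j-\bar u>0$, and fix $i\in N$.

By (9), for large $a$ the window $[a,a+h]$ contains a time $\tau$ with $\sum_kp_k(\tau)b_k\le1/2$. At that time some $j\notin N$ has $p_j(\tau)$ bounded below by a positive constant. Hence
$$S(\tau+\bar u_j+\varepsilon_j)\ge\kappa S(\tau+\bar u_i+\varepsilon_i).$$
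Set $s=a+\bar u+2h$. Once all $|\varepsilon_k|\le h$, the argument on the right lies in $[s-3h,s]$, and the argument on the left lies in $[s+h,s+C]$. By (2), $S(s+h)\ge\kappa S(s)$ for all large $s$. Iterating this and using (2) again gives $S(B)\ge e^{-C(B-A+1)}S(A)$ for large $A\le B$. Hence $\infty\notin\mathcal I(\ell)$. ∎

### A.3 Proof of Proposition 2

We first prove a bound that does not involve the loss.

**Lemma 2.** *For all $\kappa,B>0$ there is $\gamma_0>0$ with the following property. Let $w\in\mathcal W$ and let $p$ be a probability vector, with $q_j(w)\le\gamma_0$ and $p_j\ge\kappa$ for some $j$. Then every $v\in V_p(w)$ has $\|v\|>B$.*

*Proof.* Suppose not. Then for some $j$, the bounded semialgebraic set
$$\{(w,p,v):w\in\mathcal W,\ p_j\ge\kappa,\ v\in V_p(w),\ \|v\|\le B\}$$
has a closure point with $q_j(w)=0$. Curve selection gives a curve $(w(s),p(s),v(s))$ in this set that tends to that point as $s\downarrow0$. After shortening it, we may assume that it is $C^1$ and that each $u_i(w(s))$ is monotone. By (F2), almost everywhere,
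$$\sum_ip_i\,(u_i\circ w)'=\langle v,w'\rangle\le B\|w'\|.$$
The right side is integrable, since the curve has finite length.

On the left, $u_j\to-\infty$ as $s\downarrow0$, so the $j$th term has integral $+\infty$. Every other nondecreasing $u_i$ contributes a nonnegative term. A nonincreasing $u_i$ is bounded near $s=0$, because $q_i$ is bounded above on the sphere, so its term is integrable. This is a contradiction. ∎

*Proof of Proposition 2.* There is $r>1$ with $\sigma(rz)\le\sigma(z)/2$ for all large $z$. Otherwise, for each $k\ge2$ some $z_k\ge k$ has $\sigma(kz_k)>\sigma(z_k)/2$. Since $\sigma$ is continuous and tends to zero, some $z_k'>kz_k$ has $\sigma(z_k')=\sigma(z_k)/2$. This would put $0$ in $\mathcal I(\ell)$.

For large $z$, it follows from (2) that $\sigma(z')\le r\sigma(z)$ whenever $z'\ge z$. Also $\ell(rz)\le\ell(z)/2$, because $\ell(z)=\int_z^\infty\sigma(y)\,dy/y$.

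By (F2), $\dot{\mathcal R}=-\|\dot\theta\|^2$. So Assumption 3 keeps every $q_i(\theta(t))$ above some $z_1>0$. For a large enough constant $C$, we therefore have
$$\sigma(z')\le C\sigma(z),\qquad\ell(Cz)\le c_{\min}\ell(z)\qquad(z'\ge z\ge z_1).\tag{13}$$

Let $\psi=\ell^{-1}(\mathcal R)$ and $\Gamma=\psi/\|\theta\|^L$. Since $c_{\min}\ell(\gamma(\theta))\le\mathcal R\le\ell(\gamma(\theta))$, (13) gives $\gamma(w)\le\Gamma\le C\gamma(w)$. With $\kappa=c_{\min}/C$, it also gives $\nu\ge\kappa\sigma(\psi)$, and $p_j\ge\kappa$ for any index $j$ of smallest margin. By (4), for some $v\in V_p(w)$,
$$\frac d{dt}\log\Gamma=\frac\nu{\|\theta\|^2}\Big(\frac\nu{\sigma(\psi)}\big(L^2+\|v\|^2\big)-L^2\Big).$$
Apply Lemma 2 with $B=L/\sqrt\kappa$. The derivative is then positive almost everywhere on $\{\Gamma\le\gamma_0\}$. Hence $\gamma(w(t))\ge\min\{\Gamma(0),\gamma_0\}/C$. ∎

## B Proofs for losses with a tail index

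Write $F=\log M_m$. Along any absolutely continuous curve $z$ in $\mathcal W$, at almost every time,
$$(F\circ z)'=\langle v,z'\rangle\qquad\text{for all }v\in\mathcal V_m(z).\tag{14}$$
For finite $m$, this follows from (F2) and $\partial F/\partial u_i=p_i$. For $m=\infty$, consider a time at which all the $u_i\circ z$ and their minimum are differentiable. Every $u_i\circ z$ that attains the minimum then has the same derivative as the minimum, so (F2) again applies.

By (14), $F$ is constant along definable paths of $m$-KKT directions. By (F3), it takes finitely many values on these directions. We call them the *critical values*.

### B.1 Proof of Theorem 2

Condition (6) has two consequences. First, telescoping the ratios $S(s+1)/S(s)\to e^{-m}$ and using (2) gives $\mathcal I(\ell)=\{m\}$. Second, $e^{-h}S(s+h)/S(s)$ is monotone in $h$, so
$$S(s_k+h_k)/S(s_k)\to e^{-mh}\qquad\text{whenever }s_k\to\infty\text{ and }h_k\to h.\tag{15}$$
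This holds for all real $h$ when $m<\infty$, and for $h>0$ when $m=\infty$.

**Lemma 3.** *Fix $h>0$. Let $w^j$ be paths as in Lemma 1, with a common $\mathcal K$ and a common bound on $\bar\eta$, defined on $[\tau_j,\tau_j+h]$ with $\tau_j\to\infty$. Suppose that $w^j(\tau_j)\to\bar w$ and*
$$\limsup_j\big[F(w^j(\tau_j+h))-F(w^j(\tau_j))\big]\le0.$$
*Then $\bar w$ is an $m$-KKT direction.*

*Proof.* The curves $z^j(s)=w^j(\tau_j+s)$ are uniformly Lipschitz. Along a subsequence they converge uniformly to a curve $z$ in $\mathcal K$, and their derivatives converge weakly in $L^2([0,h])$.

By (15), the distance from the weight vector at time $\tau_j+s$ to $P_m(z(s))$ tends to zero. By (5) and (F1), the distance from $L^2(z^j)'(s)$ to $\mathcal V_m(z(s))$ tends to zero for almost every $s$. These sets are closed and convex, so Mazur's lemma gives $L^2z'\in\mathcal V_m(z)$ almost everywhere. Now (14) yields
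$$L^2\int_0^h\|z'\|^2=F(z(h))-F(z(0))\le0.$$
Thus $z\equiv\bar w$ and $0\in\mathcal V_m(\bar w)$. ∎

**Step 1: The direction stays in a compact subset of $\mathcal W$.** For the flow this is Proposition 2.

For descent, take $\gamma_1$ from Proposition 2 and choose a noncritical value $F_0<\log\gamma_1$. Since $\gamma\le M_m\le c_{\min}^{-1/m}\gamma$, the set $\mathcal K=\{w\in\mathcal W:F(w)\ge F_0-2\}$ is compact, and $F(w_0)>F_0$.

Suppose that there are runs with $\bar\eta_j\to0$ that each reach $F<F_0-1$. While the directions lie in $\mathcal K$, the norm increases and each step moves $w$ by $O(\bar\eta_j)$. So for large $j$, run $j$ stays in $\mathcal K$ up to and including its first iterate with $F<F_0-1$. Let $\tau_j$ be the last earlier time at which the interpolated path has $F=F_0$. By the Lipschitz bound in Lemma 1, the passage from $F_0$ to $F_0-1$ takes at least a fixed time $h>0$. Thus $F\le F_0$ on $[\tau_j,\tau_j+h]$. After passing to a subsequence, there are two cases.

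- If $\tau_j\to\infty$, then Lemma 3 shows that $F_0$ is a critical value, a contradiction.
- If $\tau_j$ is bounded, then the sum of the step sizes up to $\tau_j$ is bounded, by the growth estimate in Appendix A.1. The map $\mathcal G$ is upper semicontinuous with compact convex values, so a subsequence of the Euler polygons converges to a gradient flow trajectory from $\theta_0$ [1, Chapter 2]. This trajectory reaches $\log\gamma(w)\le F_0<\log\gamma_1$, contradicting Proposition 2.

Hence all runs with sufficiently small $\bar\eta$ stay in $\mathcal K$. For both algorithms, Lemma 1 now gives $\|\theta\|\to\infty$, and so $\mathcal R\to0$.

**Step 2: Convergence of the margin.** Suppose that $\liminf F(w(\tau))<\limsup F(w(\tau))$. Choose $F_2<F_1$ strictly between these numbers, with $F_1$ noncritical. The path descends from $F_1$ to $F_2$ infinitely often. Let $\tau_j$ be the last visit to $F_1$ in the $j$th descent. Then $F\le F_1$ on $[\tau_j,\tau_j+h]$ for a fixed $h>0$. Along a subsequence, Lemma 3 shows that $F_1$ is critical, a contradiction.

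So $F(w(\tau))$ converges. Lemma 3 now applies to every sequence $\tau_j\to\infty$ along which $w(\tau_j)$ converges. ∎

### B.2 Proof of Theorem 3

Let $\mathcal K=\{w\in\mathcal W:\gamma(w)\ge\gamma_1\}$ and $F_*=\lim F(w(\tau))$. We first show that, for all $\vartheta<1$ close enough to $1$,
$$|F(w)-F_*|^\vartheta\le C\|v\|\qquad\text{for }w\in\mathcal K,\ v\in\mathcal V_m(w)\text{ and }|F(w)-F_*|\text{ small}.\tag{16}$$

The level sets $\mathcal K\cap\{F=F_*+r\}$ are either empty for all small $r>0$ or nonempty for all small $r>0$. In the second case, definably choose $z(r)$ in the level set and $v(r)\in\mathcal V_m(z(r))$ so as to minimize $d(r)=\|v(r)\|$. By (14), $1\le d(r)\|z'(r)\|$ almost everywhere. The curve $z$ has finite length, so $1/d$ is integrable near $0$. By (F3), $d$ is asymptotic to a positive multiple of a power of $r$, and integrability forces the exponent to be less than $1$. The same argument applies for $r<0$, which proves (16).

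By (7), applied a bounded number of times, $p(\tau)$ is within $O(\tau^{-\beta})$ of the element of $P_m(w(\tau))$. So $L^2w'=v+e$ with $v\in\mathcal V_m(w)$ and $\|e\|\le C\tau^{-\beta}$. By (14),
$$(F\circ w)'=L^{-2}\langle v,v+e\rangle\ge\frac{\|v\|^2-\|e\|^2}{2L^2}.$$
Let $E(\tau)=F_*-F(w(\tau))+C_1\tau^{1-2\beta}$. For a large enough constant $C_1$ and almost every large $\tau$,
$$-E'\ge\kappa\big(\|v\|+\tau^{-\beta}\big)^2.$$
Since $E\to0$, it follows that $E>0$.

Because $\beta>1$, we can choose $\vartheta<1$ in (16) with $\vartheta(2\beta-1)\ge\beta$. Then $E^\vartheta\le C(\|v\|+\tau^{-\beta})$, and so
$$-\big(E^{1-\vartheta}\big)'\ge\kappa\big(\|v\|+\tau^{-\beta}\big)\ge C^{-1}\|w'\|.$$
Integrating shows that $w$ has finite length. Theorem 2 identifies its limit. ∎

### B.3 Proof of Corollary 1

Wherever $q_i$ is differentiable, its gradient in $W$ has the form $\delta_ix_i^\top$ with $\langle\delta_i,Wx_i\rangle=q_i$. Both properties pass to limits and convex combinations, so they hold for all Clarke subgradients. In particular $\delta_i\ne0$. The $W$-block of (1) reads
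$$LW=\sum_j\frac{p_j}{q_j}\,\delta_jx_j^\top.\tag{17}$$

**Parts 1 and 2.** Apply (17) to $x_i^*$ and take the inner product with $Wx_i$. This gives $p_i=L\langle Wx_i^*,Wx_i\rangle$, and Part 1 follows from $p_i\propto c_iq_i^{-m}$. If this holds for two values $m\ne m'$, then $q_i^{m-m'}$ does not depend on $i$. This is Part 2.

**Part 3.** Define
$$r_i=\frac{Lq_i}{\alpha\|\delta_i\|},\qquad z_i=\frac{p_i\|\delta_i\|}{q_i},\qquad G_{ij}=\frac{\langle\delta_i,\delta_j\rangle}{\|\delta_i\|\|\delta_j\|}\cdot\frac{\langle x_i,x_j\rangle}\alpha.$$
Applying (17) to $x_i$ and taking the inner product with $\delta_i$ gives $r=Gz$. The matrix $G$ is the entrywise product of a correlation matrix and $XX^\top/\alpha$. By the Schur product theorem, $(1-\epsilon)I\preceq G\preceq(1+\epsilon)I$. Using $(a-b)^2\ge ab\log^2(a/b)$ for $a,b>0$, we obtain
$$\sum_ir_iz_i\log^2\frac{r_i}{z_i}\le\|(G-I)z\|^2\le\frac{\epsilon^2}{1-\epsilon}\,z^\top Gz=\frac{\epsilon^2}{1-\epsilon}\sum_ir_iz_i.$$
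Finally, $r_iz_i=Lp_i/\alpha$, and $r_i/z_i$ is a constant multiple of $q_i^{m+2}/(c_i\|\delta_i\|^2)$. Substituting gives the claim. ∎

## C Proofs of converse results

### C.1 Proof of Proposition 3

For $r>0$, take $q_1=\theta_1$, $q_2=r\theta_2$ and $c_1=c_2=1/2$. Let $\Phi(z)=\int_0^z dy/|\ell'(y)|$, which is a convex increasing bijection of $[0,\infty)$. Gradient flow from the origin has
$$q_1(t)=\Phi^{-1}(t/2),\qquad q_2(t)=\Phi^{-1}(r^2t/2),$$
and it satisfies Assumption 3 from some time on.

Here (1) reads $p_i=w_i^2$. This forces $q_2/q_1=r^{2/(m+2)}$, including when $m=\infty$. The hypothesis therefore gives $\Phi^{-1}(r^2t)/\Phi^{-1}(t)\to r^{2/(m+2)}$ for every $r>0$. By monotonicity, $\Phi(\rho z)/\Phi(z)\to\rho^{m+2}$ for every $\rho>1$.

For finite $m$, the monotone density theorem [3, Theorem 1.7.2] gives $z\Phi'(z)/\Phi(z)\to m+2$. Since $\Phi'=1/|\ell'|$, this implies (6). For $m=\infty$, convexity gives
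$$\frac{\Phi'(\rho^2z)}{\Phi'(z)}\ge\frac{\rho-1}{\rho^2}\cdot\frac{\Phi(\rho^2z)}{\Phi(\rho z)}\to\infty,$$
which again implies (6). ∎

### C.2 Proof of Proposition 4

Let $|\ell'(z)|=z^{-2}\exp(\sin\log\log z)$ for $z\ge e$, and $|\ell'(z)|=e^{-2}$ for $z\le e$. This function is continuous, nonincreasing and integrable at $+\infty$, so it defines a loss satisfying Assumption 1. For $s\ge1$ we have $S(s)=e^{-s+\Lambda(s)}$ with $\Lambda(s)=\sin\log s$. Since $\Lambda'(s)=O(1/s)$, condition (7) holds with $m=\beta=1$.

On $\mathbb R^2$, take $c_1=c_2=1/2$ and
$$q_1(\theta)=\frac{\|\theta\|^4}{2\theta_1^2+\theta_2^2},\qquad q_2(\theta)=\frac{\|\theta\|^4}{\theta_1^2+2\theta_2^2},$$
with value $0$ at the origin. Assumption 2 holds with $L=2$, and $\mathcal W$ is the whole circle.

Put $a=w_1^2-w_2^2$. Then $1/q_1(w)=(3+a)/2$ and $1/q_2(w)=(3-a)/2$, and the gradient of $a$ on the circle has squared norm $4(1-a^2)$. The rays with $a\in\{0,\pm1\}$ are invariant by symmetry, and solutions are unique. So if $a$ starts in $(0,1)$, it stays there. The case $a\in(-1,0)$ is symmetric.

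Let $\Delta=\Lambda(\tau+u_2)-\Lambda(\tau+u_1)$. Since $\Lambda''(s)=O(s^{-2})$, we have $\Delta=(u_2-u_1)\big(\Lambda'(\tau)+O(\tau^{-2})\big)$. For large $\tau$, (5) becomes
$$a'=(1-a^2)\,\frac{e^\Delta-1}{(3+a)+(3-a)e^\Delta}=\chi(a)\big(\Lambda'(\tau)+O(\tau^{-2})\big),$$
where
$$\chi(a)=\frac{1-a^2}6\log\frac{3+a}{3-a}.$$
Let $Y$ be an antiderivative of $1/\chi$. It is an increasing homeomorphism from $(0,1)$ onto $\mathbb R$. The equation for $a'$ shows that $Y(a(\tau))-\sin\log\tau$ has a finite limit. Hence $a(\tau)$ does not converge, and neither does the direction. ∎
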